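# Forgiveness versus Finiteness: The Limits of the Tyranny of the Weak

Claude

*Autonomous unpublished manuscript*

In a two-person repeated game with limit-of-means payoffs, an unrestricted player has a dominant strategy against connected finite automata (Gilboa and Samet, 1989). We drop finiteness. We assume only that the opponent is deterministic and that, for large $t$, after any $t$ stages some unknown sequence of at most $D(t)$ moves restores her initial state. Let $m\ge2$ be the number of actions of the unrestricted player. If $D(t)-\log_m t\to-\infty$, he has a dominant mixed strategy, which depends on $D$. Our main result is a matching lower bound: if $D(t)-\log_m t$ is bounded below, he has none, unless one of his actions always gives him his highest stage payoff. In zero-sum games the value is the pure minmax if $m^{D(t)}\le t/16$ for large $t$, and the mixed value if $\sum_t m^{-D(t)}$ converges.

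## 1. Introduction

Gilboa and Samet (1989) showed that a restriction on one's strategies can be an advantage. If one player must use a connected finite automaton, her unrestricted opponent has a strategy that is a best reply to all such automata at once. She can then dictate the outcome. They called this the tyranny of the weak.

Their restriction has two parts. The automaton is *finite*, so the possible opponents can be listed and tested one by one. It is also *connected*, so every test can be forgiven. We ask how much of the conclusion follows from forgiveness alone.

As an illustration, consider matching pennies, with the payoffs of the unrestricted player, who chooses the column:

| | 0 | 1 |
|---|---|---|
| **0** | 1 | 0 |
| **1** | 0 | 1 |

Let the row player take any infinite script of action pairs. She follows it as long as her opponent does, and starts it over when he departs from it. The script need not be computable, and there is a continuum of such strategies. Still, each can be brought back to its beginning in one move. We shall see that this alone lets the column player win almost every stage.

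More generally, suppose that after $t$ stages she can be brought back by a "password" of at most $D(t)$ moves. The password may depend on the whole history, and its success is not announced. We locate the boundary for dominance at

$$D(t)=\log_m t-\omega(1),$$

where $\omega(1)$ is any term tending to infinity. For each such $D$ there is a dominant mixed strategy, and the tyranny survives with no bound on the tyrant's complexity. If the subtracted term is a constant, however large, dominance fails in every nontrivial game.

The positive half rests on the fact that a random search finds a password in about $m^{D(t)}$ stages. This calculation does not prove the converse. After a restart the passwords are short again, so a player who restarted his opponent often enough would never face a long one. Moreover, she is deterministic and forgets everything at a restart, so she cannot replace a password that has worked once. We construct an opponent who, despite this, lets a grievance grow unnoticed for a fixed fraction of the elapsed time, and does so infinitely often.

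The closest earlier work is that of Ryabko and Hutter (2008). They obtain optimal long-run payoffs against any *countable* class of environments, possibly stochastic, that allow recovery at sublinear cost. They show that linear cost is too much, and they leave open the problem of finding necessary and sufficient conditions without countability. We do not solve that general problem. We find the threshold for the classes defined by the speed of restarting, and it is logarithmic rather than linear.

Other extensions limit the number of opponents or of benchmarks. Fortnow and Whang (1994) and Freund et al. (1995) study the time needed to learn finite machines. De Farias and Megiddo (2006) compete with a given set of experts. Neyman and Okada (2009) treat zero-sum games in which the number of distinct $t$-stage strategies grows slowly; in our classes it grows at least exponentially.

Several tools are borrowed. Random play serves as a substitute for a reset in Even-Dar et al. (2005). Changing an environment where the learner seldom looks is a standard route to impossibility results (see Lattimore and Hutter, 2011). Our main lemma is a noncovering statement of the kind introduced by Dvoretzky (1956), but with dependent intervals. Its proof uses the second moment method (see Kahane, 1985) and the argument of Khas'minskii (1959).

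Section 2 gives the model and the theorems, and Section 3 the proofs. Section 4 discusses variants and the cases that remain open.

## 2. Framework and Results

The players are $a$ (restricted) and $r$ (rational). The *stage game* has finite action sets $A$ and $B$, with $m=|B|\ge2$, and payoffs $u_a,u_r:A\times B\to[0,1]$. Logarithms are to base $m$. We call elements of $B$ *letters* and finite sequences of letters *words*.

A strategy of Player $a$ is a function $\alpha$ from words to $A$. Player $r$ observes past actions and may use any mixed strategy $\sigma$. Let $\bar u_i(t)$ be Player $i$'s average payoff in the first $t$ stages, and put

$$\pi_i(\alpha,\sigma)=E\big[\liminf_{t\to\infty}\bar u_i(t)\big],\qquad V(\alpha)=\sup_\sigma\pi_r(\alpha,\sigma).$$

A strategy $\sigma$ is *dominant against* a class of strategies if $\pi_r(\alpha,\sigma)=V(\alpha)$ for every $\alpha$ in the class.

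A word $h$ is a *return* of $\alpha$ if $\alpha(hg)=\alpha(g)$ for all words $g$. The *delay* of $\alpha$ is

$$\delta_\alpha(t)=\max_{|h|\le t}\ \min\{|w|: hw\text{ is a return}\},$$

where the minimum of the empty set is infinite. Let $D$ be a nondecreasing function from the nonnegative integers to themselves. We call $\alpha$ *$D$-connected* if, for some constant $M$ depending on $\alpha$,

$$\delta_\alpha(t)\le\max\{M,D(t)\}\quad\text{for all }t.$$

The class of these strategies is $\Sigma_D$. A finite automaton is *connected* if each of its states can be reached from every other. Its strategy has bounded delay, so it belongs to $\Sigma_D$ for every $D$.

**Theorem A.** *If $D(t)-\log t\to-\infty$, then Player $r$ has a mixed strategy that is dominant against $\Sigma_D$. Under this strategy, $\bar u_r(t)\to V(\alpha)$ almost surely for each $\alpha\in\Sigma_D$.*

The division of the surplus is then the same as for finite automata. Let $v_r=\min_{a'\in A}\max_{b\in B}u_r(a',b)$. Let $w_a$ be the largest payoff of Player $a$ in the convex hull of the stage payoff vectors, subject to Player $r$ receiving at least $v_r$.

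**Theorem B.** *Assume that $D(t)-\log t\to-\infty$ and $\max u_r>v_r$. For every $\sigma$ dominant against $\Sigma_D$,*

$$\sup_{\alpha\in\Sigma_D}\pi_a(\alpha,\sigma)=w_a.$$

*Thus, for every $\varepsilon>0$, the game in which Player $a$ is restricted to $\Sigma_D$ has an $\varepsilon$-equilibrium $(\alpha,\sigma)$, and each such $\varepsilon$-equilibrium gives her between $w_a-\varepsilon$ and $w_a$.*

Our main result says that the condition in Theorem A cannot be relaxed to a constant. Let $z=\max u_r$. Call the game *trivial* if some letter gives Player $r$ the payoff $z$ against every action. Repeating that letter is then dominant against everything. In a nontrivial game, let $\gamma>0$ be the difference between $z$ and the next highest value of $u_r$.

**Theorem C.** *Let the game be nontrivial, and let $\sigma$ be any mixed strategy that is dominant against connected finite automata. There is a strategy $\alpha$ with $\delta_\alpha(t)-\log t\to-\infty$ and $V(\alpha)=z$ such that, under $(\alpha,\sigma)$,*

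$$\liminf_{t\to\infty}\bar u_r(t)\le z-\frac{\gamma}{18|A|}\qquad\text{almost surely}.$$

*Consequently, if $D(t)-\log t$ is bounded below, no mixed strategy is dominant against $\Sigma_D$.*

The first assertion also shows that the strategy in Theorem A has to depend on $D$. In a nontrivial game, no single strategy serves all the functions allowed there.

Finally, consider zero-sum games, normalized so that $u_a=1-u_r$. Let $v^*\le v_r$ be Player $r$'s value of the stage game in mixed actions. The repeated game with restriction $\Sigma_D$ *has value* $v$ if, for every $\varepsilon>0$, both of the following hold:

- Player $r$ can ensure $E[\liminf\bar u_r]\ge v-\varepsilon$ against all of $\Sigma_D$.
- Some lottery over $\Sigma_D$ ensures $E[\limsup\bar u_r]\le v+\varepsilon$ against every $\sigma$.

**Theorem D.** *Let the game be zero-sum. If $m^{D(t)}\le t/16$ for all large $t$, the value is $v_r$. If $\sum_t m^{-D(t)}<\infty$, the value is $v^*$.*

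Hence a player who must forgive within $\log(t/16)$ moves gains nothing from complexity or from lotteries. One who is allowed $\log t+2\log\log t$ moves has the same value as an unrestricted player.

## 3. Proofs of the Theorems

### 3.1. Proof of Theorem A

A *plan* is a nonempty finite sequence of action pairs. Its *mean* is the average of $u_r$ along it. It is a *cycle* of $\alpha$ if it is an initial segment of a play of $\alpha$ and its letters form a return.

**Lemma 1.** *If $\delta_\alpha(t)=o(t)$, then $V(\alpha)$ is the supremum of the means of the cycles of $\alpha$. Moreover, $V(\alpha)\ge v_r$, and $\limsup\bar u_r(t)\le V(\alpha)$ on every play of $\alpha$.*

*Proof.* A cycle can be repeated forever. Conversely, the first $t$ stages of any play can be completed to a cycle in $o(t)$ stages, which changes the average by $o(1)$. Best replies at each stage yield at least $v_r$. ∎

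Replacing $D(t)$ by $\max\{D(t),\lfloor\frac12\log(t+1)\rfloor\}$ enlarges $\Sigma_D$. It preserves the hypothesis of Theorem A and the first hypothesis of Theorem D. In proving these results we may therefore assume $D(t)\to\infty$.

Put $\ell(t)=8m^{D(2t)}$. To *shuffle* after stage $t$ is to draw a number uniformly from $\{0,\dots,\ell(t)-1\}$ and play that many independent uniform letters.

**Lemma 2.** *Suppose that $D(t)\to\infty$ and $m^{D(t)}\le t/16$ for large $t$. For each $\alpha\in\Sigma_D$ there is $p>0$ such that a shuffle after any sufficiently long word ends at a return with probability at least $p$.*

*Proof.* Let $t$ be large, $d=D(2t)$ and $n=4m^d$. Then $\delta_\alpha(2t)\le d$ and $2n\le t$.

At each word that is not a return, designate a letter that reduces the distance to a return. At a return, designate any letter. Under uniform play, designated letters occur independently with probability $1/m$. The expected wait for $d$ of them in succession is $m+\dots+m^d\le n/2$. Therefore, from any word of length at most $t+n$, uniform play visits a return within $n$ stages with probability at least $1/2$.

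Let $\tau$ be the first positive return time of uniform play from the empty word. Applying the last statement twice gives $P(\tau>2t)\le P(\tau>t)/4$ for large $t$. Thus $\mu=E\tau$ is finite. By Wald's identity, uniform play started at a return visits returns at least $n/\mu$ times in expectation at times $0,\dots,n-1$.

From a word of length $t$, the expected number of visits at times $0,\dots,2n-1$ is consequently at least $n/(2\mu)$. Take $p=1/(4\mu)$. ∎

A *trial* of a plan consists of a shuffle, followed by repetition of the plan's letters until Player $a$ departs from the plan.

List the plans of length at most $n$ in order of nonincreasing mean, writing each one $n$ times in succession. Let $M_n$ be the length of this list. Since $\ell(t)=o(t)$, we can choose $t_1<t_2<\cdots$ such that

$$(M_1+\dots+M_n)(\ell(t)+n)\le t/n\qquad\text{for all }t\ge t_n.\tag{1}$$

Phase $n$ consists of the stages in $(t_n,t_{n+1}]$. In this phase Player $r$ tries the entries of the $n$th list in order. The end of the phase interrupts whatever is in progress. Before the first phase, or if a list is exhausted, he plays arbitrarily.

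Fix $\alpha\in\Sigma_D$ and a cycle of $\alpha$ with mean $y$. A trial of this cycle cannot fail if its shuffle ends at a return. For large $n$, the probability that all $n$ of its trials in phase $n$ fail is thus at most $(1-p)^n$. By the Borel–Cantelli lemma, almost surely there is a phase after which no list is exhausted and only plans of mean at least $y$ are tried.

Up to a stage $t$ in phase $n$, each trial has spent at most $\ell(t)+n$ stages outside complete repetitions of its plan. By (1), these stages number at most $t/n$ in total. Hence $\liminf\bar u_r(t)\ge y$ almost surely. There are countably many cycles, so Lemma 1 completes the proof. ∎

### 3.2. Proof of Theorem B

Dominance and Lemma 1 imply that $\bar u_r(t)\to V(\alpha)\ge v_r$ almost surely. Every limit point of the average payoff vector therefore gives Player $a$ at most $w_a$.

For the reverse inequality we use Gilboa and Samet's automaton. Since $\max u_r>v_r$, there is a plan, of length $q$ say, with average payoffs $x>w_a-\varepsilon$ to Player $a$ and $y>v_r$ to Player $r$. The automaton repeats this plan. After a deviation it plays a minmax action for $N$ stages and restarts, where $N(y-v_r)\ge q+1$.

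If $k(t)$ punishments occur in the first $t$ stages, Player $r$'s total payoff is at most $yt-k(t)+O(1)$. His average converges to $V(\alpha)\ge y$. Thus $k(t)=o(t)$ and $\bar u_a(t)\to x$ almost surely. ∎

### 3.3. Proof of Theorem C

Choose an action $a^1$ and a letter, denoted by $1$, with $u_r(a^1,1)=z$. Let $0$ be another letter. By nontriviality there is an action $a^0$ with $u_r(a^0,0)<z$. A stage is *costly* if it gives Player $r$ less than $z$, and hence at most $z-\gamma$.

We call an occurrence of the word $100$ a *marker*. Two markers cannot overlap. All the strategies below play $a^0$ after the letter $0$, so every marker contains a costly stage.

The opponent will keep infinitely many hidden clocks, which can be reset only by markers. A player who earns $z$ uses markers with vanishing frequency, and we show that this lets a clock grow old.

**Clocks.** A clock has integer parameters $1\le k\le\kappa$ and $4\le d_0<n$. Put

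$$K=m^\kappa,\qquad L=Km^{d_0},\qquad T=Km^n,\qquad N=\log T-k\ \ (\ge n).$$

The integers $d$ with $d_0\le d<n$ are its *levels*. It has two tables of passwords:

- a word $f(c)$ of length $d$, for each level $d$ and each word $c$ of length $m^d$;
- a word $\omega_s$ of length $N$, for each $s$ with $T<s\le2T$.

The clock holds a *register*, initially empty, to which each letter of Player $r$ is appended. If the resulting register has length $s$ and ends with a marker, it is emptied, or *reset*, in the following cases:

1. $s\le L$;
2. $Km^d<s\le Km^{d+1}$ for a level $d$, and the register ends with $c\,f(c)\,100$, where $|c|=m^d$;
3. $T<s\le2T$, and the register ends with $\omega_s100$;
4. $s>2T$.

Resets of the first two kinds are *soft*, and the others are *hard*. The *age* of the clock is the length of its register after this update.

**Lemma 3.** *Let the age be $s$, and let $t\ge\max\{s,L\}$. Player $r$ can cause a reset within $N+3$ letters, in such a way that the first reset is either soft and comes within $\log t-\kappa+4$ letters, or hard and comes within $\log t-k+4$ letters.*

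*Proof.* If $s+3\le L$, he plays $100$. Otherwise let $d$ be the least level with $s+d+3\le Km^{d+1}$, and put $d=n$ if there is none. In either case $s+d+3>Km^d$. Since $d+3\le m^d$ and $K\ge2$, we have

$$s>Km^d/2\ge m^d,\qquad d\le\log t-\kappa+1.$$

If $d<n$, he plays $f(c)100$, where $c$ consists of the last $m^d$ letters of the register. A soft reset occurs within these $d+3$ letters.

If $d=n$, he plays $\omega_{s+N+3}100$, using any $N$ letters in place of the password when $s+N+3>2T$. This takes $N+3\le\log t-k+4$ letters and causes a reset. If the first reset is soft, it comes within $T-s<n+3\le\log t-\kappa+4$ letters. ∎

The next lemma is the main step. Note that $\eta$ does not depend on $n$.

**Lemma 4.** *Given $\kappa$ and $d_0$, there is $\eta>0$ such that for every $n>d_0$ some distribution of the table $f$ has the following property. For each word $x$ of length $2T$ with at most $\eta T$ markers, the clock reaches age $T$ while reading $x$ with probability at least $1/4$.*

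*Proof.* We look for a position that no reset can reach back to. The difficulty is that $x$ may repeat itself, so that one entry of $f$ causes many resets. We control this by forbidding passwords that repeat the recent past.

*Step 1: The distribution.* For an integer $\Delta\ge1$ let $\rho(\Delta)=\lceil2\log\Delta\rceil+3$. A word has an *echo at distance* $\Delta$ if its last $\rho(\Delta)$ letters also occur in it ending $\Delta$ places earlier.

For $|c|=m^d$, let $W(c)$ be the set of $w\in B^d$ such that $cw$ has no echo at any distance $\Delta\le m^d/4$. For uniform $w$, an echo at distance $\Delta$ has probability at most

$$m^{-\min\{\rho(\Delta),d\}}\le\frac1{8\Delta^2}+m^{-d}.$$

Since $\pi^2/48+1/4<1/2$, it follows that $|W(c)|\ge m^d/2$. Choose each $f(c)$ uniformly from $W(c)$, independently for all $c$.

A *site* is a position of $x$ at which a marker ends. Site $j$ is *eligible at level* $d$ if $x_1\cdots x_{j-3}$ ends with a word $cw$, where $|c|=m^d$ and $w\in W(c)$. This word is its *$d$-signature*. The *height* $H(j)$ is the highest level at which $j$ is eligible, if there is one.

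For $\Delta\le m^d/4$ we have $\Delta+\rho(\Delta)\le m^d+d$. Thus, if $j$ is eligible at level $d$, the whole word $x_1\cdots x_{j-3}$ has no echo at these distances. This gives the following spacing property.

> **(S)** Two distinct sites that are eligible at level $d$, have the same $d$-signature, and have heights at least $h$, are at least $m^{\min\{h,2d\}}/4$ apart.

Indeed, suppose their distance is $\Delta\le m^{2d}$. Then $\rho(\Delta)\le4d+3\le m^d+d$, because $d\ge4$. The common signature produces an echo at distance $\Delta$ before the later marker. Hence $\Delta>m^h/4$.

*Step 2: Good positions.* For each level $d$, divide the positive integers into consecutive intervals of length $Km^{d+1}$, called *$d$-cells*. These partitions are nested, and $Y=\{1,\dots,T\}$ is an $(n-1)$-cell.

For $y\in Y$, let $I_d(y)$ be the union of the $d$-cell containing $y$ and the next one. Let $U_d(y)$ be the set of sites in $I_d(y)$ that are eligible at level $d$. A given site belongs to $I_d(y)$ for at most $2Km^{d+1}$ values of $y$.

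Put $\theta=1/(1280Km)$. Call $y\in Y$ *good* if

- (a) $I_{d_0}(y)$ contains no site;
- (b) $I_d(y)$ contains at most $\theta m^d$ sites, for every level $d$;
- (c) $\displaystyle\sum_d\sum_{j\in U_d(y)}m^{-\min\{H(j),2d\}}\le\theta$.

Let $\nu\le\eta T$ be the number of sites. Condition (a) fails for at most $2mL\nu$ positions.

For (b), call a $d$-cell crowded if it contains more than $\theta m^d/2$ sites. The maximal crowded cells are disjoint, so their total length is at most $2Km\nu/\theta$. A position violating (b) lies in one of them or in the interval of equal length just before it. There are at most $4Km\nu/\theta$ such positions.

For (c), sum its left side over $y$. Site $j$ contributes at most

$$2Km\sum_{d_0\le d\le H(j)}\big(m^{d-H(j)}+m^{-d}\big)\le6Km.$$

Thus (c) fails for at most $6Km\nu/\theta$ positions. With $\eta=(4mL+20Km/\theta)^{-1}$, the number $\Gamma$ of good positions is at least $T/2$.

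Let $E_y$ be the event that, at every level $d$, no site in $U_d(y)$ has a $d$-signature of the form $cf(c)$. We claim that if $y$ is good and $E_y$ occurs, the clock reaches age $T$.

Let $y_0\le y$ be the last time up to $y$ at which the register is empty. Suppose the next reset occurs at a site $j>y$ with $s=j-y_0\le T$. Then $j\in(y,y+s]$. A reset of the first kind would put $j$ in $I_{d_0}(y)$, contrary to (a). A reset of the second kind would put $j$ in $U_d(y)$ with signature $cf(c)$, contrary to $E_y$. So the age is $T$ at time $y_0+T\le2T$, as claimed.

*Step 3: Correlations.* A *partner* of $j\in U_d(y)$ is a site, possibly $j$ itself, that is eligible at level $d$, has the same $d$-signature, and has height at least $H(j)$. Define

$$g_d(y,y')=m^{-d}\,\big|\{j\in U_d(y): j\text{ has a partner in }U_d(y')\}\big|,\qquad g=\sum_d g_d.$$

Of two sites with the same signature, at least one is a partner of the other. Hence the number of $d$-signatures common to $U_d(y)$ and $U_d(y')$ is at most $m^d\big(g_d(y,y')+g_d(y',y)\big)$.

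Let $y$ and $y'$ be good. For $|c|=m^d$, let $p_c$, $p'_c$ and $q_c$ be the fractions of $w\in W(c)$ for which $cw$ is a signature in $U_d(y)$, in $U_d(y')$, and in both, respectively. By (b), $p_c,p'_c\le2\theta\le1/2$. Also $\sum_c q_c\le2g(y,y')+2g(y',y)$. Independence of the entries of $f$ gives

$$\frac{P(E_y\cap E_{y'})}{P(E_y)P(E_{y'})}
=\prod_c\frac{1-p_c-p'_c+q_c}{(1-p_c)(1-p'_c)}
\le\prod_c(1+4q_c)
\le\frac{e^{16g(y,y')}+e^{16g(y',y)}}2.\tag{2}$$

*Step 4: An exponential moment.* Fix a good $y$. We show that

$$\sum_{y'\in Y}e^{16g(y,y')}\le2T.\tag{3}$$

Let $Q\subseteq Y$ be an $i$-cell, let $d\le i$, and let $j\in U_d(y)$. By (S), the partners of $j$ are at least $\lambda=m^{\min\{H(j),2d\}}/4$ apart. The sets $I_d(y')$ with $y'\in Q$ all lie in one interval of length $2|Q|$, which contains at most $1+2|Q|/\lambda$ partners. The fraction of $y'\in Q$ for which $j$ has a partner in $U_d(y')$ is therefore at most

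$$\frac{2Km^{d+1}}{|Q|}\Big(1+\frac{2|Q|}\lambda\Big)=2m^{d-i}+16Km\cdot m^{d-\min\{H(j),2d\}}.$$

Multiply by $m^{-d}$ and sum over $j$ and $d$. Conditions (b) and (c) give

$$\frac1{|Q|}\sum_{y'\in Q}\sum_{d\le i}g_d(y,y')\le4\theta+16Km\theta\le\frac1{64}.\tag{4}$$

Put $X_d(y')=32g_d(y,y')$ and $\Phi_i=\prod_{d\le i}(1+X_d)$, with $\Phi_{d_0-1}=1$. Then

$$\Phi_i=1+\sum_{d\le i}X_d\Phi_{d-1}.$$

We claim that $\Phi_i$ has average at most $2$ on each $i$-cell in $Y$. Suppose this holds at all lower levels. Since $X_d$ is constant on $d$-cells, the average of $X_d\Phi_{d-1}$ on an $i$-cell is at most twice that of $X_d$. By (4), the average of $\Phi_i$ is at most $1+2\cdot32/64=2$, which proves the claim by induction.

By (b), $16g_d\le16\theta\le1$, so $e^{16g_d}\le1+X_d$. Taking $i=n-1$ proves (3).

Finally, let $Z=\sum_{y\text{ good}}1_{E_y}/P(E_y)$. Then $EZ=\Gamma$, while (2) and (3) give $EZ^2\le2T\Gamma$. Hence

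$$P(Z>0)\ge\frac{(EZ)^2}{EZ^2}\ge\frac{\Gamma}{2T}\ge\frac14.\qquad∎$$

**Towers.** A *tower* is a finite (possibly empty) or infinite sequence of clocks, whose parameters we index by $i=1,2,\dots$. Put $T_0=C_0=0$ and $C_i=\sum_{j\le i}(N_j+3)$. We require

$$\kappa_i=k_i+C_{i-1},\qquad L_i\ge(i+2)T_{i-1}.\tag{5}$$

All clocks read the same letters. A hard reset of a clock also empties the registers of all lower-numbered clocks. In addition, clock $i$ has a table of actions $\xi_i(s)\in A$, for $T_i\le s<2T_i$.

The strategy of a tower is as follows.

- At the first stage, and after each letter $0$, play $a^0$.
- Otherwise, if some clock $i$ has an age $s\in[T_i,2T_i)$, play $\xi_i(s)$ for the highest such clock.
- In all other cases play $a^1$.

A word after which all registers are empty is a return.

**Lemma 5.** *The strategy $\alpha$ of any tower satisfies $V(\alpha)=z$. If the tower is finite, $\alpha$ is induced by a connected finite automaton. If $J\ge1$ is the number of clocks with $L_i<t+3$, then*

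$$\delta_\alpha(t)\le\log(t+3)-k_J+7.\tag{6}$$

*Proof.* Resets occur only at the ends of markers, and markers do not overlap. Thus, if clock $i$ is empty at some time, it is empty again at the end of every marker completed in the next $L_i$ stages.

After a word of length at most $t$, play $100$. All clocks above $J$ are now empty; if $J=0$, we are done. Otherwise use Lemma 3 to reset clocks $J,J-1,\dots,1$ in this order, stopping if one of these resets is hard.

At most $C_J$ letters follow the initial marker, and at most $C_{i-1}$ follow the reset of clock $i$. Since $L_i\ge m^{\kappa_i}\ge C_{i-1}$, the first paragraph shows that every clock is empty at the end.

Either clock $J$ has a hard reset within $\log(t+3)-k_J+4$ letters, or it has a soft reset within $\log(t+3)-\kappa_J+4$ letters and at most $C_{J-1}$ further letters are needed. By (5), both cases give (6).

In a finite tower, a register longer than $2T_i$ matters only through its last two letters. The registers and the last letter played therefore give finitely many states. We have just shown that the initial state can be reached from every reachable state, so the reachable states form a connected automaton.

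Now let Player $r$ always play $1$. He receives $z$ except possibly at the first stage and at stages in the intervals $(T_i,2T_i]$. For a finite tower this gives $V(\alpha)=z$. For an infinite tower, (5) gives $\bar u_r(T_i)\to z$, and Lemma 1 applies by (6). ∎

Fix a strategy $\sigma$ that is dominant against connected finite automata. Call stage $t$ *poor* if $\bar u_r(t)\le z-\gamma/(18|A|)$. Put $\beta_k=4^{-m^k}/(48|A|)$.

**Lemma 6.** *Consider a tower of $J-1$ clocks, an integer $k\ge1$, and an event $F$ determined by the first $3T_{J-1}$ stages. One can add a clock with $k_J=k$ so that, when $\sigma$ plays against the new tower,*

$$P\big(F\text{ occurs and some stage in }(3T_{J-1},3T_J]\text{ is poor}\big)\ge\beta_kP(F).$$

*Proof.* Choose $\kappa$ and $d_0$ for the new clock to satisfy (5), and take $\eta$ from Lemma 4. The new clock has no effect on play until the first time $\tau$ at which its age is $T$. In particular, adding it does not change $P(F)$.

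By Lemma 5, $\sigma$ obtains $z$ against the old tower. Costly stages, and hence markers, then have density zero almost surely. Choose $n$ so large that, against the old tower, with probability at least $P(F)/2$ the event $F$ occurs and the first $2T$ letters contain at most $\eta T$ markers.

Draw $f$ as in Lemma 4. Draw all $\omega_s$ and all $\xi_J(s)$ uniformly. Make these draws independently of each other and of Player $r$'s randomization. Lemma 4, applied to the play against the old tower, gives

$$P(F\text{ and }\tau\le2T)\ge P(F)/8.\tag{7}$$

Condition on $f$ and on a pure strategy of Player $r$ for which the event in (7) occurs. Consider the hypothetical continuation for $T$ stages after $\tau$ in which the new clock is never reset. It depends on $\xi_J$, but not on the $\omega_s$.

In this continuation, a stage that does not follow a $0$ uses a new uniform entry of $\xi_J$. By nontriviality it is costly with conditional probability at least $1/|A|$. At a stage that does follow a $0$, Player $r$ either plays $0$, which is costly, or makes the next stage one of the former kind. Every pair of consecutive stages thus contains a costly stage with probability at least $1/|A|$.

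The expected number of costly stages is therefore at least $\lfloor T/2\rfloor/|A|\ge T/(3|A|)$. Since this number is at most $T$, it is at least $T/(6|A|)$ with probability at least $1/(6|A|)$. In that case stage $\tau+T$, which lies in $[2T,3T]$, is poor.

Given the hypothetical continuation, the probability that it matches none of the passwords $\omega_s$ at the corresponding ages is at least

$$(1-m^{-N})^T\ge4^{-T/m^N}=4^{-m^k}.$$

If it matches none, it is the actual continuation. Together with (7), this proves the required inequality on average over the tables. It therefore holds for some fixed tables. ∎

We now build an infinite tower in rounds $k=1,2,\dots$, starting with no clocks. Let $t$ be the value of $3T_J$ for the last clock present at the start of round $k$, with $t=0$ in the first round. In this round apply Lemma 6 repeatedly with parameter $k$. When adding clock $J$, take for $F$ the event that no stage in $(t,3T_{J-1}]$ is poor.

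Each addition multiplies the probability of having had no poor stage in this round by at most $1-\beta_k$. End the round when this probability is at most $2^{-k}$. Later clocks do not change it, by (5).

Let $\alpha$ be the strategy of the resulting tower. By the Borel–Cantelli lemma, almost surely infinitely many stages are poor. Since $k_i\to\infty$, Lemma 5 gives $\delta_\alpha(t)-\log t\to-\infty$ and $V(\alpha)=z$.

If $D(t)-\log t$ is bounded below, then $\Sigma_D$ contains every strategy with $\delta_\alpha(t)-\log t\to-\infty$. A strategy dominant against $\Sigma_D$ would be dominant against connected finite automata, and so would fail against the corresponding $\alpha$. This proves the last assertion. ∎

### 3.4. Proof of Theorem D

Suppose first that $m^{D(t)}\le t/16$ for large $t$. Player $a$ holds her opponent to $v_r$ with a constant action.

Player $r$ fixes a distribution with full support on the plans of mean greater than $v_r-\varepsilon$. He performs successive trials, without phases, of plans drawn independently from it. By Lemma 1, one of these plans is a cycle of his opponent. By Lemma 2, each sufficiently late trial lasts forever with conditional probability bounded away from zero. Almost surely some trial lasts forever, and he obtains more than $v_r-\varepsilon$.

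Suppose next that $\sum_t m^{-D(t)}<\infty$. Player $r$ ensures $v^*$ by independent repetition of an optimal mixed action.

Choose $M\ge1$ so large that $D'=\max\{M,D\}$ satisfies $\sum_{t\ge1}m^{-D'(t)}\le\varepsilon$. Player $a$ draws a uniform word $\omega_t$ of length $D'(t)$ for each $t\ge1$. She also draws actions $\xi(0),\xi(1),\dots$ from her optimal mixed action, all draws being independent. She keeps a register and plays $\xi(s)$ when its length is $s$. She empties it whenever it has the form $h\,\omega_{|h|}$ with $h$ nonempty. Every realization has delay at most $D'$, so it belongs to $\Sigma_D$.

Fix a pure strategy of Player $r$. In the hypothetical play without resets, $\limsup\bar u_r(t)\le v^*$ almost surely, by the strong law for bounded martingale differences. This play is independent of the passwords. It therefore differs from the actual play with probability at most $\sum_t m^{-D'(t)}\le\varepsilon$. ∎

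## 4. Variants and Possible Extensions

Gilboa and Samet's dominant strategy is pure. Ours cannot be, in any nontrivial game and for any $D$. Given a pure $\sigma$, construct stage by stage a script in which Player $r$ follows $\sigma$ and every stage is costly. Let $\alpha$ follow this script and restart after any departure, except a departure at its first stage. That departure leads instead to a state in which $\alpha$ plays $a^1$, restarting at the first letter other than $1$. Then $\delta_\alpha\le1$ and $V(\alpha)=z$, but $\sigma$ obtains at most $z-\gamma$.

The threshold for dominance is unchanged if the payoff is $\liminf_t E\bar u_r(t)$. Theorem A carries over by bounded convergence. For the lower bound, Lemma 6 needs only that the frequency of markers tend to zero in probability, which dominance under this criterion ensures. Choose a constant $k$ with $\log(t+3)-k+7\le D(t)$ for all $t\ge1$. Build an infinite tower with every $k_i=k$, each time taking $F$ to be the sure event. The poor stage produced in the proof of Lemma 6 lies in $[2T_i,3T_i]$, so the tables can be fixed to give

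$$E\bar u_r(3T_i)\le z-\frac{\beta_k\gamma}{27|A|}\qquad\text{for every }i.$$

Two ranges remain open. Theorems A and C do not classify oscillating functions $D$, for which $D(t)-\log t$ is unbounded below without tending to $-\infty$. Theorem D leaves a window of width about $\log\log t$, in which we do not know the zero-sum value or whether it exists. The existence of a value and of optimal strategies are already distinct at the lower edge of this window. In matching pennies with $D(t)=\lfloor\log(t/16)\rfloor$ for large $t$, Theorem D gives the value $1$, while Theorem C shows that no strategy of Player $r$ guarantees it exactly.
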